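# Generic Periodic Turnpikes in the Nonconcave RSS Model with a Dominant Technique

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the generic long-run behavior of the undiscounted Robinson–Solow–Srinivasan model without concavity, assuming that depreciation is partial and one type of machine is dominant. Felicities depend on consumption alone, have slopes bounded away from zero, and lie in the Lipschitz-norm closure of the piecewise linear functions. For an open and dense set of them, a periodic program is good, all good programs approach one finite set, and the long-run distribution of consumption is unique and locally constant. For almost every technology of this kind, a $C^2$-open and $C^1$-dense set of smooth felicities has a stronger property: all good programs converge to a single cycle, and an optimal program exists from every initial stock. Without a dominant technique, finite turnpikes can fail to exist on an open set of felicities.

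**Keywords:** good program; optimal program; periodic turnpike; Stiglitz production program

**MSC:** 49J99; 91B55

## 1. Introduction and Preliminaries

Turnpike theory asks where an optimally planned economy goes in the long run. For the model of Robinson, Solow and Srinivasan (the RSS model) with a concave felicity, Khan and Mitra [2] answered this question in terms of the golden-rule stock. Khan and Piazza [3] extended the analysis to felicities which have a supporting line at golden-rule consumption. See [5] for an account of the theory.

For a general increasing felicity, Zaslavski [4] proved that good programs exist. In [1] he showed that, when one type of machine is dominant, it suffices to invest in that type. These results do not describe the limiting behavior of good programs, and the statements of [1] about optimal programs presuppose that one exists. Here we prove that, in the setting of [1], the generic substitute for the golden rule is a cycle.

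Generic periodicity was conjectured by Mañé [7] for Lagrangian systems and by Yuan and Hunt [8] for hyperbolic maps. Contreras [9] proved it for Lipschitz functions over expanding maps. For further results see [10–12], and for $C^2$ potentials see [13]. These works, like the generic turnpike theorems of [6], perturb the objective by functions of the state. A change of preferences in the RSS model is a function of consumption only. Since machines may stand idle, consumption does not determine the state. Moreover, the capacity constraint is active at bounded intervals, and the dynamics can both expand and contract. Our main task is to produce an interval of consumption levels at which the planner robustly uses all capacity.

We now describe the model. Let $a,b\in R^n$ have positive coordinates, let $e=(1,\dots,1)$, and let $e(i)$ be the $i$th unit vector. Throughout, $0<d<1$ and $\lambda=1-d$. A *program* is a sequence $\{x(t),y(t)\}_{t=0}^\infty$ in $R^n_+\times R^n_+$ such that
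$$x(t+1)\ge\lambda x(t),\qquad y(t)\le x(t),\qquad a(x(t+1)-\lambda x(t))+ey(t)\le1. \tag{1}$$
We choose the unit of consumption so that $\max_i b_i=1$. Then $by(t)\in[0,1]$.

For a continuous increasing felicity $w:[0,1]\to R$, let $\mu(w)$ be the largest long-run average of $w(by(t))$ over all programs. A program is *good* if the sums $\sum_{t<T}(w(by(t))-\mu(w))$ are bounded below. As in [1], it is *optimal* if
$$\limsup_{T\to\infty}\sum_{t<T}\big(w(by(t))-w(b\tilde y(t))\big)\ge0$$
for every program $\{\tilde x(t),\tilde y(t)\}$ with the same initial stock.

Except in Theorem 4, we make the dominance assumption of [1]: for some $\sigma$,
$$b_\sigma/a_\sigma\ge b_i/a_i,\qquad a_\sigma\ge a_i,\qquad i=1,\dots,n. \tag{2}$$
This always holds in the two-sector model, $n=1$. Identical types are merged, so $b_i<b_\sigma=1$ for $i\ne\sigma$. A *Stiglitz production program* invests only in type $\sigma$. We use the following consequence of Lemma 2 of [1].

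**Proposition 1.** *Under (2), for every program there is a Stiglitz production program with the same initial stock and at least as much consumption at every date.*

## 2. The Main Results

Let $\mathcal M$ be the closure of the continuous piecewise linear functions on $[0,1]$ in the norm $\|f\|=|f(0)|+\operatorname{Lip}(f)$. It contains the piecewise $C^1$ functions and the Lipschitz functions which are piecewise convex or concave. Its members have one-sided derivatives everywhere and at most countably many kinks. Our space of felicities is the open set
$$\mathcal W=\{w\in\mathcal M:\ \operatorname{ess\,inf}w'>0\}.$$

**Theorem 1.** *Assume (2). There is an open and dense set $\mathcal G\subset\mathcal W$ with the following property. Each $w\in\mathcal G$ has a neighborhood $\mathcal U$, a Stiglitz production program $\{x^*(t),y^*(t)\}$ of some period $\tau$, and a finite set $S\subset R^n_+\times R^n_+$ such that, for every felicity in $\mathcal U$:*

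1. *the program $\{x^*(t),y^*(t)\}$ is good;*
2. *every good program satisfies $\operatorname{dist}((x(t),y(t)),S)\to0$;*
3. *for every good program and every continuous function $g$,*
$$\lim_{T\to\infty}\frac1T\sum_{t<T}g(by(t))=\frac1\tau\sum_{t<\tau}g(by^*(t)).$$

No felicity can separate two cycles with the same distribution of consumption by their average utility. The next two theorems remove such ties by an arithmetic condition.

We say that $w$ has a *cyclic turnpike* if there is a periodic Stiglitz production program $\{x^*(t),y^*(t)\}$ such that every good program satisfies, for some integer $j\ge0$,
$$\|x(t)-x^*(t+j)\|+\|y(t)-y^*(t+j)\|\to0.$$
Let $\mathcal P$ be the set of $w\in\mathcal W$ which have a cyclic turnpike and admit an optimal Stiglitz production program from every initial stock.

**Theorem 2.** *Assume (2). Let $Q\subset[0,1]$ be countable, and let $a_\sigma,d$ be algebraically independent over $\mathbb Q(Q)$. Then every $w\in\mathcal W$ whose kinks lie in $Q$ belongs to the closure of the interior of $\mathcal P$.*

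For given $Q$, the excluded pairs $(a_\sigma,d)$ lie on countably many algebraic curves.

**Theorem 3.** *Assume (2), and let $a_\sigma,d$ be algebraically independent over $\mathbb Q$. Then $\mathcal P$ contains an open subset of $C^2[0,1]$ which is $C^1$-dense in $\mathcal W\cap C^1[0,1]$.*

Assumption (2) cannot simply be dropped.

**Theorem 4.** *Suppose that two types with different values of $a_i$ both maximize $b_i/(1+da_i)$. Then there is a nonempty open subset of $\mathcal W$ on which no good program has stocks approaching a finite set. In particular, no good program is asymptotically periodic.*

Theorems 1–3 rest on Lemma 5, which is proved in Section 4. The potentials and the semicontinuity argument of Section 3 are adapted from ergodic optimization [14]. The distance penalty of Section 5 goes back to [8].

## 3. Auxiliary Results

**Lemma 1.** *For $w\in\mathcal W$ there is a function $V:R^n_+\to R$ such that*
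$$V(x)-V(\tilde x)\le d^{-1}\operatorname{Lip}(w)\,b(x-\tilde x)^+,\qquad V(x)+\mu(w)=\max\{w(by)+V(x')\},$$
*where the maximum is over all $(y,x')$ feasible from $x$.*

**Proof.** Given a program from $x$, make the same investments from $\tilde x$ and operate $\min\{y(t),\tilde x(t)\}$. Consumption at date $t$ falls by at most $\lambda^tb(x-\tilde x)^+$. Hence the value functions $V_\beta$ with discount factor $\beta<1$ satisfy the stated estimate.

Along a sequence $\beta\to1$, the functions $V_\beta-V_\beta(0)$ converge locally uniformly and $(1-\beta)V_\beta(0)$ converges. The Bellman equation passes to the limit. Since programs are bounded, summing it identifies the constant as $\mu(w)$. □

Set $\alpha=1/a_\sigma$, $\xi=\alpha-\lambda$ and $\bar k=\alpha/d$. For a program, put $k_t=\alpha\, ax(t)$ and $c_t=by(t)$. By (1) and (2),
$$0\le c_t\le\min\{k_t,1\},\qquad k_{t+1}\le\lambda k_t+\alpha(1-c_t). \tag{3}$$

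Let $u_w$ be a function given by Lemma 1 for the economy with type $\sigma$ alone. It is nondecreasing and $\operatorname{Lip}(u_w)\le\operatorname{Lip}(w)/d$. By (3), that economy has the same value $\mu(w)$, and along any program the *loss*
$$\mu(w)+u_w(k_t)-u_w(k_{t+1})-w(c_t) \tag{4}$$
is nonnegative. A program is good exactly when its total loss is finite.

A *path* is a sequence $(k_t,c_t)$ with $k_t\in[0,\bar k]$ which satisfies (3) with equality in the last relation. We call $k_t$ its *states* and $c_t$ its *values*, and identify it with the program $(k_te(\sigma),c_te(\sigma))$. A *cycle* is a periodic path. It is *simple* if the states in one period are distinct. Two-sided paths form a compact shift-invariant space $\Sigma$ in the product topology.

A *potential* for $w$ is a Lipschitz function $u$ for which (4), with $u$ in place of $u_w$, is nonnegative on all paths. A path is *lossless* if this expression vanishes at every date. The potential is $u_w$ unless another is named. A lossless segment maximizes total utility among segments of the same length with the same end states.

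For an invariant probability measure $\nu$ on $\Sigma$, write $\nu(f)=\int f(c_0)\,d\nu$. Lemma 1 provides lossless forward paths, and limits of their shifts are two-sided lossless paths. Hence $\mu(w)=\max_\nu\nu(w)$. For any potential, the *maximizing* measures are exactly those supported on lossless paths. In particular, a lossless path which repeats a state yields a maximizing cycle.

**Lemma 2.** *Every bounded two-sided program with zero loss (4) is a path. Thus every limit of time shifts of a good program is a lossless path.*

**Proof.** We first show that $u_w$ is strictly increasing. Follow a zero-loss program of the one-type economy from $k$, with full employment, until the first date $t$ with $c_t<1$. Such a date exists, since otherwise $\lambda^tk\ge1$ for all $t$. Starting from $k+s$, we can consume the same amounts before $t$ and have $\lambda^ts$ extra machines at $t$. We can then raise $c_t$ slightly and still end above $k_{t+1}$. Thus $u_w(k+s)>u_w(k)$.

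Zero loss therefore forces equality in the last relation of (3). By (1), $ey(t)\le by(t)$, so only type $\sigma$ is operated.

Suppose another type is built at date $t$. Then, for some $\eta>0$, the consumption levels $c_s$, $s>t$, are also feasible with the states $k_s-\eta\lambda^{s-t-1}$. Summing (4) along both sequences and passing to the limit gives $u_w(k_{t+1}-\eta)\ge u_w(k_{t+1})$, a contradiction. So no other type is ever built. By boundedness in the past, the stocks of the other types vanish and $k_t\le\bar k$. □

Call a date *full* if $c_t=k_t$.

**Lemma 3.** *For $w\in\mathcal W$ there is $N$ such that a lossless path has a full date among any $N$ consecutive dates.*

**Proof.** If $c_t=\dots=c_{t+j}=1$, then $\lambda^j\bar k\ge1$, which bounds $j$. Suppose that $c_t<1$ and none of $t,\dots,t+j$ is full. We may raise $c_t$ by a small $\eta$ and keep the next $j$ values. This lowers $k_{t+j+1}$ by $\alpha\lambda^j\eta$. Hence $\operatorname{ess\,inf}w'\le\alpha\lambda^j\operatorname{Lip}(u_w)$, which again bounds $j$. □

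**Lemma 4.** *Let $u$ be a potential for $w\in\mathcal W$, and let $Z\subset\Sigma$ be its set of lossless paths. Suppose that some $k^*$ lies in the closure of the states of every path in $Z$. Let $w_j\in\mathcal W$ converge uniformly to $w$, with bounded Lipschitz constants. Then each neighborhood of $Z$ contains, for large $j$, all two-sided lossless paths of $w_j$.*

**Proof.** Let $\omega$ be a limit of such paths. A subsequence of $u_{w_j}-u_{w_j}(0)$ converges to a potential $\tilde u$ for $w$, and $\omega$ is lossless for $\tilde u$. Its $u$-loss on $[s,t)$ therefore equals
$$(u-\tilde u)(k_s)-(u-\tilde u)(k_t).$$
This is bounded, so all limits of shifts of $\omega$, in either direction, lie in $Z$. We can thus let $s\to-\infty$ and $t\to\infty$ with $k_s,k_t\to k^*$. The total $u$-loss is zero, and $\omega\in Z$. □

Let $E\subset[0,1]$ be finite and contain $0$ and $1$. A simple cycle is *$E$-extreme* if it locally maximizes total utility, among cycles of the same period, for some felicity which is strictly convex on each component of $[0,1]\setminus E$.

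**Lemma 5.** *Let $\bar w\in\mathcal W$ have its kinks in $Q$. Every neighborhood of $\bar w$ contains a felicity with a maximizing cycle. It can be chosen so that all its simple maximizing cycles are $E$-extreme for one finite set $E\subset Q\cup\mathbb Q$.*

## 4. Proof of Lemma 5

Approximate $\bar w$ by a piecewise linear function whose set $E$ of break points contains $0,1$ and lies in $Q\cup\mathbb Q$. This is possible because a break point at which $\bar w'$ is continuous can be moved slightly. Consuming at capacity, or consuming $\kappa\in E$, transforms the state by
$$B(k)=\alpha-\xi k,\qquad T_\kappa(k)=\lambda k+\alpha(1-\kappa). \tag{5}$$

Choose $\zeta>1$ which is not fixed by any nonidentity composition of these maps. Add $\eta/(\zeta-c)$, with $\eta>0$ small, to the approximation and call the result $w_0$. Let $\mathcal C$ consist of the functions $w_0+f$ with $f$ in a small open ball about zero in $C^2[0,1]$. We arrange that all of them lie in the prescribed open neighborhood and have positive second derivative off $E$.

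If a member of $\mathcal C$ has a maximizing cycle, we are done. **Assume that none does.** Then no lossless path of a member of $\mathcal C$ repeats a state. In particular $\xi\ne0$, by Lemma 3.

A date is *critical* if $c_t=k_t\in E$, and *free* if $c_t<k_t$ and $c_t\notin E$. A path with neither kind of date is *regular*.

### Step 1. There are few irregular dates

Consider a lossless path of a member of $\mathcal C$. It has at most $|E|$ critical dates. Suppose that $s<t$ are successive free dates with no critical date between them. Vary $c_s$ slightly. Between $s$ and $t$, keep full dates full and keep the other values fixed. Finally, adjust $c_t$ to restore $k_{t+1}$.

This affine variation is feasible in both directions, and total utility is strictly convex along it. That contradicts losslessness. Hence there are at most $|E|+1$ free dates. By Poincaré recurrence, every maximizing measure of a member of $\mathcal C$ is carried by regular paths.

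### Step 2. A minimal set of values

By compactness and Zorn's lemma, there is a minimal compact set $Y\supset E$ containing all values of some two-sided lossless path of $w_0$. Choose a small smooth $\varphi\ge0$ with zero set $Y$ and put $w=w_0-\varphi\in\mathcal C$. Then $\mu(w)=\mu(w_0)$, and $u_{w_0}$ is a potential for $w$. The corresponding set $Z\subset\Sigma$ of lossless paths consists of the lossless paths of $w_0$ with values in $Y$. Also, $w'=w_0'$ on $Y\setminus E$. Let $N$ be given by Lemma 3 for $w_0$.

By minimality, the closure of the values of any path in $Z$ contains $Y\setminus E$. By compactness, these paths visit each open set meeting $Y\setminus E$ with uniformly bounded gaps. By Step 1, all but finitely many visits to $Y\setminus E$ are full dates. As states do not repeat, $Y\setminus E$ is nonempty and has no isolated points.

Let $Y'$ be the closure of $Y\setminus E$. Every point of $Y'$ is the state at a full date of some path in $Z$. Lemma 4 applies to $w$ and $Z$, with any $k^*\in Y'$.

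### Step 3. A forced sequence of full dates

Call $z\in Y'$ *clean* if every path in $Z$ having a full date with state $z$ is regular. We claim that clean points form a residual subset of $Y'$.

Consider the set of $z\in Y'$ for which some path in $Z$ has a full date with state $z$ and a later irregular date. This set is a countable union of compact sets. If it is not meagre, it contains a nonempty open subset of $Y'$, which every path in $Z$ visits at arbitrarily late full dates. Splicing repeatedly at such dates gives paths in $Z$ with arbitrarily many irregular dates, contrary to Step 1. Earlier irregular dates are treated in the same way, and $E\cap Y'$ is finite. The claim follows.

For $z,z'\in Y'$, an *arrow* $z\to z'$ is a segment of a path in $Z$ which joins full dates with these states, has length between $1$ and $N$, and has all intermediate values in $E$. By (5), each arrow gives an affine map $A$ with $Az=z'$. These maps form a finite set $\mathcal A$. An arrow of length $m$ has slope $-\xi\lambda^{m-1}\ne0$, so its map determines its length.

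The relation $\to$ is closed. Clean points have successors and predecessors, so all points of $Y'$ do. Every infinite chain of arrows, in either direction, is dense in $Y'$, because limits of its shifts belong to $Z$.

It follows that, for nonempty open $W\subset Y'$, the set $W^-$ of points all of whose successors lie in $W$ is open and nonempty. Indeed, if it were empty, we could build an infinite chain avoiding $W$. The same holds for the set $W^+$ of points all of whose predecessors lie in $W$.

Shrink a given $W$ to a nonempty set $I\cap Y'$, where $I$ is an open interval whose preimages $A^{-1}I$, $A\in\mathcal A$, are disjoint. This requires avoiding only finitely many points. For some $A$, the open set $H=W^-\cap A^{-1}I$ is nonempty, and all arrows leaving $H$ have the map $A$. Then $A$ maps the open set $H\cap A^{-1}(H^+)$ homeomorphically onto $H^+\subset W$. All arrows leaving the first set or entering the second have the map $A$.

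Put $q=|E|+1$ and repeat this construction $q$ times, moving backwards. We obtain nonempty open sets $W_0,\dots,W_q\subset Y'$ and homeomorphisms $A_i:W_{i-1}\to W_i$ of this kind. For a residual set of $z_0\in W_0$, all the points $z_i=A_i\cdots A_1z_0$, $0\le i\le q$, are clean. For such $z_0$ we have:

**(F)** *A path in $Z$ having a full date with state $z_i$ is regular. That date belongs to a string of consecutive full dates with states $z_0,\dots,z_q$, joined by arrows with maps $A_1,\dots,A_q$.*

In particular, the $z_i$ are distinct and lie outside $E$.

### Step 4. No path in $Z$ takes a value $z_i$ at a free date

Suppose that $\omega\in Z$ does, and let $n_i$ be the number of its free dates with value $z_i$. By Step 1, some $n_i$ vanishes. Hence $n_{i-1}\ne n_i$ for some $i$. Let $m$ be the length belonging to $A_i$.

There are an open interval $I\ni z_{i-1}$ and a neighborhood $\mathcal N$ of $Z$ such that, for a path in $\mathcal N$ with no free date in $[-N,N]$:

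- if $c_0\in I$, then $0$ and $m$ are consecutive full dates and $c_m=A_ic_0$;
- if $c_0\in A_iI$, then $-m$ and $0$ are consecutive full dates and $c_0=A_ic_{-m}$.

To see this, take a limit of counterexamples as $I$ and $\mathcal N$ shrink. The limit is governed by (F). At its intermediate dates there is idle capacity, so the approximating paths eventually take the same values in $E$ there. At the two end dates their values are outside $E$, so those dates are full. This is a contradiction.

Shrink $I$ so that $I$ and $A_iI$ are disjoint and their closures miss $E$ and some point of $Y\setminus E$. Shrink it further so that, within distance $N$ of the finitely many free dates of $\omega$, the only values in $I\cup A_iI$ are $z_{i-1}$ and $z_i$. These two values occur in $\omega$ only at free dates, because they are clean and $\omega$ is not regular.

Take a smooth $\psi$ supported in $I$ with $\psi(z_{i-1})=1$, and put
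$$f(c)=\operatorname{sign}(n_i-n_{i-1})\big(\psi(A_i^{-1}c)-\psi(c)\big).$$
For small $\theta>0$ we have $w+\theta f\in\mathcal C$. By Lemma 4 and Step 1, a maximizing measure $\nu$ of this felicity is carried by regular paths in $\mathcal N$. The two terms of $f$ then cancel in pairs, so $\nu(f)=0$. Therefore
$$\mu(w+\theta f)\le\mu(w). \tag{6}$$

Along $\omega$, the contributions of full dates to the sum of $f$ also cancel in pairs, while the free dates contribute at least $1$. By Step 2, we can choose full dates $s<t$ enclosing all free dates, with values outside $I\cup A_iI$ and with $|k_s-k_t|$ arbitrarily small. Using (6), a potential for $w+\theta f$, and the losslessness of $\omega$, we get
$$\theta\le\sum_{s\le r<t}\big((w+\theta f)(c_r)-\mu(w)\big)-\sum_{s\le r<t}\big(w(c_r)-\mu(w)\big)\le C|k_s-k_t|,$$
with $C$ independent of $s,t$. This is a contradiction.

### Step 5. An interval on which consumption reveals the state

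Let $t_0<t_1<t_2$ be the dates of $z_0,z_1,z_2$ in (F). Put $j=1$ if $\xi<0$ and $j=2$ if $\xi>0$. Define a variation on $[t_0,t_j]$ by $\delta k_{t+1}=\lambda\delta k_t-\alpha\delta c_t$, with
$$\delta k_{t_0}=0,\qquad \delta c_{t_0}=1,\qquad \delta c_{t_j}=\lambda\delta k_{t_j}/\alpha,\qquad \delta c_{t_1}=\delta k_{t_1}\ \text{ if }j=2,$$
and $\delta c_t=0$ at the other dates.

Then $\delta k_{t_j+1}=0$. We have $\delta k_{t_1}<0$, and $\delta k_{t_2}>0$ if $j=2$. Thus idle capacity $k-c$ changes by $-1$ at $t_0$ and by $\xi\delta k_{t_j}/\alpha>0$ at $t_j$. If $j=2$, it is unchanged at $t_1$.

The first-order change of utility is
$$G(z_0)=\sum_{i=0}^j\delta c_{t_i}\,w_0'(A_i\cdots A_1z_0).$$
As a function of $z_0$, it is pieced together from finitely many rational functions. Each has a pole at $\zeta$ coming from the term $i=0$. The other terms cannot cancel it, since $A_1$ and $A_2A_1$ are not the identity and so do not fix $\zeta$. Hence $G$ has finitely many zeros, and we may choose $z_0$ in Step 3 with $G=G(z_0)\ne0$.

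Let $z^*=z_0$ if $G>0$ and $z^*=z_j$ if $G<0$. Fix $\varepsilon>0$ with $\varepsilon\sum_{i\le j}|\delta c_{t_i}|<|G|$, so small that the closed $\varepsilon$-ball about $w$ lies in $\mathcal W$ and in the prescribed neighborhood. We claim:

**(O)** *There are an open interval $U\subset(0,1)$ containing $z^*$ and a number $h_0>0$ with the following property. If $f\in\mathcal M$, $\operatorname{Lip}(f)\le\varepsilon$ and $\sup|f|\le h_0$, then on every two-sided lossless path of $w+f$, each date with $c_t\in U$ is full.*

Otherwise there are counterexamples with $\sup|f|\to0$, $c_0\to z^*$ and $c_0<k_0$. By Lemma 4, a subsequence converges to a path in $Z$. By Step 4, date $0$ is full for the limit, so (F) applies.

On the approximating paths, a small positive multiple of $\operatorname{sign}(G)(\delta k,\delta c)$ is feasible. Indeed, among $t_0,\dots,t_j$ it reduces idle capacity only at date $0$, where there is some, and the intermediate dates have idle capacity too. The variation preserves the end states. Far enough along the sequence it raises total utility, by the choice of $\varepsilon$. This contradiction proves (O).

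### Step 6. Optimizing the positions of small peaks

Put $L=(\operatorname{Lip}(w)+\varepsilon)/d$ and choose an integer $K>4L/\varepsilon$. Take disjoint compact intervals $J_1,\dots,J_K\subset U$ whose interiors meet $Y\setminus E$. For $p\in J_1\times\dots\times J_K$ and $0<h\le h_0$, put
$$f_p(c)=\sum_{i=1}^K\big(h-\varepsilon|c-p_i|\big)^+.$$
For small $h$, the summands have disjoint supports inside $U$, for every $p$. Hence $\|f_p\|\le\varepsilon$.

By Step 2 there is $M$ such that every path in $Z$ visits the interior of each $J_i$ in any $M$ consecutive dates. Also, $|k_t-k_0|$ is bounded away from zero on $Z$ for $1\le t\le M$. By Lemma 4 and (O), we can fix $h$ so small that, for every $p$, all two-sided lossless paths of $w+f_p$ have two properties:

- they visit the interior of each $J_i$ in any $M$ consecutive dates;
- two visits to the support of the same summand are more than $M$ dates apart.

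**Now choose $p$ to maximize the continuous function $p\mapsto\mu(w+f_p)$**, and call the maximum $\mu^*$. Placing the peaks in $Y\setminus E$ and using an invariant measure on $Z$ shows that $\mu^*>\mu(w)$. Let $\nu$ be any ergodic maximizing measure of $w+f_p$. Then $\nu(f_p)>0$. Set
$$D_i=\{|c_0-p_i|<h/\varepsilon\}\subset\Sigma,\qquad \rho=\sum_i\nu(D_i)>0,\qquad \Psi=\sum_i\int_{D_i}|c_0-p_i|\,d\nu.$$
Thus $\nu(f_p)=h\rho-\varepsilon\Psi$.

Let $s<t$ be successive visits to $D_i$ of a path in the support of $\nu$. Choose $p'\in J_1\times\dots\times J_K$ whose coordinates are values taken on $[s,t)$. Since $\mu(w+f_{p'})\le\mu^*$,
$$Kh+\sum_{s\le r<t}w(c_r)\le\sum_{s\le r<t}(w+f_{p'})(c_r)\le(t-s)\mu^*+L|k_s-k_t|. \tag{7}$$
On the other hand, losslessness gives
$$\sum_{s\le r<t}(w+f_p)(c_r)\ge(t-s)\mu^*-L|k_s-k_t|.$$
By (O), $k_s=c_s$ and $k_t=c_t$. Therefore
$$Kh\le\sum_{s\le r<t}f_p(c_r)+2L\big(|c_s-p_i|+|c_t-p_i|\big). \tag{8}$$

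We use Kac's formula [15] in its standard integral form. If $\nu(D_i)>0$, the first-return map preserves $\nu|_{D_i}$, and the integral over $D_i$ of the sum of $f_p(c_r)$ before the first return equals $\nu(f_p)$. Integrating (8) over $D_i$ and summing over $i$ gives
$$Kh\rho\le K(h\rho-\varepsilon\Psi)+4L\Psi.$$
Since $K\varepsilon>4L$, we obtain $\Psi=0$. Thus $k_0=c_0=p_i$ with positive probability for some $i$. By recurrence, a lossless path repeats a state, and $w+f_p$ has a maximizing cycle.

Finally, apply this argument to the measure on any simple maximizing cycle of $w+f_p$. In one period, the cycle enters each $D_i$ at most once. Hence its total of $w-\mu^*$ is at least $-Kh$. Every nearby cycle of the same period visits all the $J_i$, so, as in (7), its total is at most $-Kh$. The cycle is therefore $E$-extreme. Lemma 5 is proved. □

## 5. Proof of Theorem 1

Let $w\in\mathcal W$ have a maximizing cycle with set of values $F$. Consider all two-sided lossless paths of $w$ with values in $F$. Their states at full dates lie in $F$, so by Lemma 3 they have only finitely many states altogether. Their transitions $(k_t,c_t,k_{t+1})$ are the edges of a finite directed graph $\Gamma$. Every cycle of $\Gamma$ is maximizing for $w$.

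**Lemma 6.** *Let $w_1=w-\varepsilon\operatorname{dist}(\cdot,F)\in\mathcal W$, where $\varepsilon>0$. For all $\tilde w$ in some ball about $w_1$, the number $\mu(\tilde w)$ is the largest mean of $\tilde w$ over the simple cycles of $\Gamma$. Moreover, every limit of time shifts of a $\tilde w$-good program is a walk in $\Gamma$.*

**Proof.** For a program, let $\ell_t$ be the loss (4) of $w$ plus $\varepsilon\operatorname{dist}(c_t,F)$. After discarding finitely many dates, we may assume $k_t\le\bar k+1$.

By Lemma 2 and compactness, there are $M$ and $\theta>0$ with the following property. If $\sum_{|s-t|\le M}\ell_s<\theta$, then rounding $k_t,k_{t+1}$ to the nearest vertices and $c_t$ to the nearest point of $F$ gives an edge of $\Gamma$.

Write $\tilde w=w_1+f$ with $\|f\|\le\delta$, and let $m$ be the largest mean of $f$ over simple cycles of $\Gamma$. For a vertex $k$, let $\pi(k)$ be the largest total of $f-m$ over finite walks from $k$, including the empty walk. Then $0\le\pi\le C\delta$, where $C$ is the number of vertices, and
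$$f(c)-m+\pi(k')-\pi(k)\le0$$
on every edge $(k,c,k')$. Extend $\pi$ to all states by rounding. Treating separately the dates at which the above property applies and the remaining dates, we obtain, for $t\ge M$,
$$f(c_t)-m+\pi(k_{t+1})-\pi(k_t)\le\frac\delta\varepsilon\,\ell_t+\frac{(C+1)\delta}{\theta}\sum_{|s-t|\le M}\ell_s.$$
For $\delta$ small, independently of the program, summation gives
$$\sum_{t<T}\big(\tilde w(c_t)-\mu(w)-m\big)\le O(1)-\frac12\sum_{t<T}\ell_t.$$
A cycle of $\Gamma$ attains the mean $\mu(w)+m$, which therefore equals $\mu(\tilde w)$. A good program has $\sum\ell_t<\infty$, and Lemma 2 completes the proof. □

By Lemma 5, the balls given by Lemma 6 have dense union in $\mathcal W$. On each ball, $\mu$ is the maximum of finitely many distinct continuous linear functionals. Outside finitely many hyperplanes, it coincides locally with one of them, namely the mean $\nu^*$ over a fixed cycle.

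Let $\mathcal G$ be the union of the resulting open sets. The fixed cycle gives assertion 1, and the edges of $\Gamma$ give assertion 2.

By Lemma 2, any limit of the empirical measures of a $\tilde w$-good program is a maximizing measure $\nu$ on $\Sigma$. For all small $f\in\mathcal M$,
$$\nu(f)\le\mu(\tilde w+f)-\mu(\tilde w)=\nu^*(f).$$
Replacing $f$ by $-f$ gives equality. Since $\mathcal M$ is uniformly dense in $C[0,1]$, assertion 3 follows. □

**Remark 1.** The periods in Theorem 1 are unbounded for every technology satisfying (2). Averaging (3) shows that every cycle has a value at most $\hat c=\alpha/(\alpha+d)$. Consider the rule which consumes $\theta>\hat c$ when $k\ge\theta$ and nothing otherwise. After a pause following a spell of consumption, the state is at least $\hat c+\alpha\hat c-O(\theta-\hat c)$. It then converges with ratio $\lambda$ towards $\hat c-O(\theta-\hat c)$. Hence the frequency of pauses tends to zero as $\theta\downarrow\hat c$.

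Given $\tau$, make this frequency less than $1/(2\tau)$. Take any felicity uniformly within $1/(4\tau)$ of the ramp which equals $0$ on $[0,\hat c]$ and $1$ on $[\theta,1]$. For it, the rule does better than every cycle of period at most $\tau$.

## 6. Cyclic Turnpikes and Optimal Programs

**Lemma 7.** *If $w\in\mathcal W$ has a cyclic turnpike, then $w\in\mathcal P$.*

**Proof.** From a given stock, choose a program attaining the maximum in Lemma 1 at every date. It is good. For any competitor from the same stock,
$$\sum_{t<T}\big(w(by(t))-w(b\tilde y(t))\big)\ge V(\tilde x(T))-V(x(T)).$$
If the competitor is good, both programs converge to shifts of the same cycle. The Cesàro means of the right side then tend to zero, so its upper limit is nonnegative. If the competitor is not good, the left side has upper limit $+\infty$. Thus the program is optimal. Proposition 1 replaces it by an optimal Stiglitz production program. □

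**Lemma 8.** *Let $\alpha,\lambda$ be algebraically independent over $\mathbb Q(E)$. Two $E$-extreme cycles which have full dates and the same set of values coincide up to a shift.*

**Proof.** We regard $\alpha,\lambda$ as indeterminates over $\mathbb Q(E)$, so that identities may be specialized. Two specializations will be used.

- At $\alpha=0$, all the maps (5) become $k\mapsto\lambda k$.
- If $\alpha$ is small and $0<\lambda<\alpha$, they are injective contractions of $(0,\bar k]$ into itself with disjoint images. Indeed, after division by $\alpha$, these images are $[1-O(\alpha),1)$ and $(1-\kappa,\,1-\kappa+O(\lambda)]$.

All states of a cycle are positive. Between successive critical dates there is a free date. Otherwise the first specialization would give $\kappa'=\lambda^j\kappa$, with $j\ge1$ and positive $\kappa,\kappa'\in E$, which is impossible. If an extreme cycle has a critical date, the variation in Step 1 of Section 4 now shows that critical and free dates alternate.

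If it has no critical date, then it has no free date either. Otherwise, keeping full dates full and values in $E$ fixed imposes fewer linear conditions than there are values in a period. This leaves a two-sided variation along which utility is strictly convex. Thus an extreme cycle is either *alternating* or regular.

In an alternating cycle, consider a free date $t$ between successive critical dates with states $\kappa,\kappa'$. The state $P=k_t$ is obtained from $\kappa$ by $i\ge1$ of the maps (5). The state $R=k_{t+1}$ is obtained from $\kappa'$ by $j\ge0$ inverse maps. We have
$$c_t=1-(R-\lambda P)/\alpha.$$
At $\alpha=0$, the numerator is $\lambda^{-j}\kappa'-\lambda^{i+1}\kappa\ne0$. So a value at a free date has a pole along $\alpha=0$.

No state of an alternating cycle has such a pole. Neither does a state of a regular cycle, which is a polynomial divided by some $1-(-\xi)^r\lambda^s$ with $r+s\ge1$. Consequently our two cycles are of the same kind and have the same values at free dates.

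If they are regular, they share a state at a full date. It is the fixed point of the composition over one period of either cycle. Under the second specialization, this point lies in $(0,\bar k]$, since both compositions contain $B$. Disjointness of the images determines the whole backward sequence of maps. The cycles therefore coincide.

If they are alternating, a common value at a free date gives $R-\lambda P=\tilde R-\lambda\tilde P$. The homogeneous components of $P$ have positive degree, while those of $R$ have degree at most zero. Hence $P=\tilde P$ and $R=\tilde R$.

The first specialization recovers $\kappa$ and $i$ from $P$. The second then recovers the maps which follow the initial step $\kappa\mapsto\lambda\kappa+\alpha(1-\kappa)\in(0,\bar k]$.

The degree-zero component of $R$ is $\kappa'$ if $j=0$. It is $\alpha/\xi$ if the next map is $B$, and $-\alpha(1-\kappa'')/\lambda$ if the next map is $T_{\kappa''}$. These expressions are distinct. By induction, $R$ determines the maps up to the next critical date.

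The cycles thus consist of the same segments between successive critical dates. Since they are simple, each critical state starts exactly one segment, and they coincide. □

**Proof of Theorem 2.** Let $w$ be an approximation given by Lemma 5. Among its simple maximizing cycles, choose one whose set $F$ of values is minimal under inclusion. All simple cycles of the corresponding graph $\Gamma$ then have the set of values $F$. By Lemmas 3 and 8, there is only one.

Each edge of $\Gamma$ lies on a two-sided walk, which meets this cycle in the remote past and in the remote future. Hence each edge lies on a closed walk, and so on a simple cycle. Therefore $\Gamma$ is a single cycle.

By Lemma 6, for every felicity in a ball about $w-\varepsilon\operatorname{dist}(\cdot,F)$, all limits of shifts of good programs follow this cycle. Its states are distinct, so each good program eventually keeps one phase. By Lemma 7, the ball lies in $\mathcal P$. □

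**Proof of Theorem 3.** Let $\bar w\in\mathcal W\cap C^1$ and let $\varepsilon>0$ be small. The preceding proof gives $w$ with $\|w-\bar w\|<\varepsilon$ and a set $F$ for which $\Gamma$ is one cycle, of period $\tau$.

For small $r>0$, define $w_1$ within distance $r$ of each $z\in F$ by
$$w_1(c)=w(z)+\bar w'(z)(c-z)-3\varepsilon|c-z|-(c-z)^2.$$
Extend $w-w_1$ affinely between these intervals and by constants beyond them. Then $w_1\le w$, with equality exactly on $F$, and $\|w_1-\bar w\|=O(\varepsilon)$. The function $u_w$ is a potential for $w_1$, and its two-sided lossless paths are the shifts of the cycle $\Gamma$. Hence Lemma 4 applies.

Extend $w_1$ slightly beyond $[0,1]$, using the same formula at an endpoint in $F$ and the slope of $\bar w$ otherwise, and mollify it. This gives smooth functions $w_2$, uniformly as close to $w_1$ as we wish, with $\|w_2-\bar w\|_{C^1}=O(\varepsilon)$ and $w_2''\le-2$ within distance $r/2$ of $F$.

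By Lemma 4, we can choose $w_2$ and a $C^2$-neighborhood of it in which every $\tilde w$ has two properties. First, $\tilde w''\le-1$ within distance $r/2$ of $F$. Second, each two-sided lossless path stays uniformly close to one shift of $\Gamma$, with values within $r/2$ of the corresponding ones.

Let two such paths follow the same shift. Their midpoint is a path. Applying the potential inequality to it and using concavity gives
$$\sum_{s\le i<t}(c_i-\tilde c_i)^2\le C\big(|k_s-\tilde k_s|+|k_t-\tilde k_t|\big). \tag{9}$$
The right side is bounded, so $c_t-\tilde c_t\to0$ as $|t|\to\infty$. Since
$$k_t-\tilde k_t=-\alpha\sum_{j\ge0}\lambda^j(c_{t-1-j}-\tilde c_{t-1-j}),$$
the difference of the states also tends to zero. By (9), the paths coincide.

In particular, each lossless path equals its shift by $\tau$, and all of them are shifts of one simple cycle. Lemmas 2 and 7 give $\tilde w\in\mathcal P$. □

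## 7. Proof of Theorem 4

Let the two types be $1$ and $2$, and let $\hat c=\max_i b_i/(1+da_i)$. For any program, put $s_t=ax(t)$ and $c_t=by(t)$. By (1),
$$c_t\le\hat c\,\big(ey(t)+d\,ay(t)\big)\le\hat c\,(1+s_t-s_{t+1}). \tag{10}$$

Choose $x^*$ with its first two coordinates positive, the others zero, and $ex^*+d\,ax^*=1$. For small $r>0$, put $c_-=\hat c(1-r)$ and $c_+=\hat c(1+r\sqrt2)$.

Starting from $s_0=ax^*$, let $c_t=c_-$ if $s_t<ax^*$ and $c_t=c_+$ otherwise, and let $s_{t+1}=s_t+1-c_t/\hat c$. Then $|s_t-ax^*|\le r\sqrt2$. Since $a_1\ne a_2$, the equations
$$ax(t)=s_t,\qquad ex(t)=c_t/\hat c-ds_t$$
determine a vector $x(t)=x^*+O(r)$ supported on the two types. For small $r$, setting $y(t)=x(t)$ gives a program with consumption $c_t$ and with equality in (10).

Let $w_*(c)=c-\frac12\operatorname{dist}(c,\{c_-,c_+\})$, and suppose that $\|w-w_*\|<1/8$. Let $l$ be the affine function which agrees with $w$ at $c_\pm$. Its slope $\gamma$ lies in $(7/8,9/8)$, and
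$$l(c)-w(c)\ge\tfrac14\operatorname{dist}(c,\{c_-,c_+\}).$$
Along any program,
$$\sum_{t<T}\big(l(\hat c)-w(c_t)\big)=\gamma\hat c\,(s_T-s_0)+\gamma\sum_{t<T}\big(\hat c(1+s_t-s_{t+1})-c_t\big)+\sum_{t<T}(l-w)(c_t).$$

The terms of both sums on the right are nonnegative, and they vanish for the program just constructed. Hence $\mu(w)=l(\hat c)$, and these terms tend to zero along every good program. It follows that
$$\operatorname{dist}\big(s_{t+1}-s_t,\{r,-r\sqrt2\}\big)\to0.$$

If the stocks approached a finite set, so would $s_t$. The nearest points of that set would eventually have increments exactly $r$ or $-r\sqrt2$, and some point would recur. This contradicts the irrationality of $\sqrt2$. □

## 8. Conclusions

With a dominant technique and partial depreciation, the nonconcave RSS model has a finite turnpike carrying a good periodic program for an open and dense set of felicities in $\mathcal W$. The long-run distribution of consumption is then unaffected by small changes of preferences. On the open sets given by Theorems 2 and 3, which require an arithmetic condition, the turnpike is a single cycle and optimal programs exist from every stock.

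Two questions are not settled here. The first is whether the open set of Theorem 3 can be taken dense in the $C^2$ topology. The second is whether Theorem 1 holds for technologies which have a unique golden-rule machine but do not satisfy (2).
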